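\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\begin{document}

\title{Fault-Tolerant Dynamic Surface Control with a Common Damping Function: A Sharp Growth Condition for Fixed-Time Bounds Independent of Initial Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines when dynamic surface control gives bounds that hold after a fixed time for all initial states. The derivatives of the virtual controls are not assumed bounded. The plants are strict-feedback systems with unconstrained input whose control coefficients, including the actuator effectiveness, vary arbitrarily between unknown positive bounds. All loops and filters use one odd damping function $\kappa$, convex on $[0,\infty)$, that dominates the drift. Firstly, at every order $n\ge2$ and for $\kappa$ with $s\kappa'(s)/\kappa(s)$ bounded, it is proved that fixed-time bounds hold for all such plants and all positive gains if and only if $s\kappa(\kappa(s))/\kappa(s)^2\to\infty$. If the condition fails, no choice of constant gains handles all the plants. Every superlinear power satisfies it, and the borderline growth is $s\exp\sqrt{\ln s}$. Then, for power laws placed behind a prescribed performance barrier, the critical exponent is shown to be two. Above it a suitable barrier works at every order. At or below it every barrier can fail on a faulty double integrator. Finally, for an idealized hypersonic vehicle model with bounded lumped disturbances and unmeasured flight path angle, the feedback laws of Zhao and Hao, with a different observer and bounded disturbance estimates, are proved to achieve appointed-time tracking from every initial state.
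\end{abstract}

\section{Introduction}
A flight controller is often asked to settle by a time that does not depend on the initial error, even after an actuator has lost an unknown part of its effectiveness. A common design is dynamic surface control (DSC) \cite{swaroop}, a form of backstepping in which each virtual control is filtered instead of differentiated. Zhao and Hao \cite{zh} apply it to a flexible air-breathing hypersonic vehicle (FAHV). They put a prescribed performance barrier \cite{br08} in the outer loop and use the same power in every loop and every filter. Their analysis assumes that the derivatives of the virtual controls are bounded by constants. These derivatives grow without bound with the initial state, so the assumption excludes the situation that a fixed-time claim is about.

This difficulty is common in the field. For plants that are not globally Lipschitz, the standard theory of DSC and command filtering is semi-global: the filters must be made faster as the set of initial states grows \cite{swaroop,farrell,pan}. A recent design with nonlinear filters still argues on a compact set determined by the initial Lyapunov value \cite{golestani}. Global tracking has been reported with redesigned adaptive filters \cite{zdh}, and filters can be avoided by putting a barrier on every error \cite{br14,bir}. Homogeneous and polynomial designs give settling times uniform in the initial state, using knowledge of the model \cite{apa,polyakov}. These results do not decide whether the filtered architecture has bounds independent of the initial state, or which nonlinearities give it such bounds.

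This paper answers both questions for designs with a common nonlinearity $\kappa$, unconstrained input and drift dominated by $\kappa$. Firstly, Theorem 1 gives a growth condition on $\kappa$ under which the whole closed loop obeys a scalar fixed-time inequality outside a bounded set. This holds at every order and for all positive gains and filter constants. Then, Theorem 2 proves that the condition is necessary at every order $n\ge2$ when $s\kappa'/\kappa$ is bounded. Additionally, Theorem 3 shows that a barrier raises the critical exponent of a power law from one to two, with necessity proved at order two. Finally, Theorem 4 treats the vehicle model of \cite{zh}, with explicit global bounds on its coefficients and a new observer. The initial value $\beta$ of the error transformation may be zero, a case excluded from the fixed-time analysis of \cite{zh}.

Several tools are borrowed. Boundedness by nonlinear damping is classical \cite{kkk}, and the max-type Lyapunov function comes from small-gain theory \cite{jmw}. State-dependent separation of time scales is studied abstractly in \cite{lj}. Destabilization by a switching gain is familiar from absolute stability \cite{margaliot}. Funnels of infinite initial width are standard \cite{bir}, and the observer is of the reduced-order type developed in \cite{ako}.

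\section{Problem Formulation}

\subsection{Strict-feedback dynamics with actuator faults}
Consider
\begin{equation}\label{plant}
\dot x_i=g_ix_{i+1}+f_i,\qquad i=1,\dots,n,\qquad x_{n+1}=u.
\end{equation}
Here $x_1$ is the tracking error, and the derivative of the reference is part of $f_1$. An actuator with effectiveness $\lambda(t)$ and a bounded bias contributes the factor $\lambda(t)$ to $g_n$ and a bounded term to $f_n$.

All functions in the plant and the controller are measurable in time, continuous in the state and locally bounded. Solutions therefore exist locally and can be continued while they stay in a compact subset of the domain. Uniqueness is not needed.

\subsection{Damping functions}
A \emph{damping function} is an odd $C^1$ function $\kappa:\mathbb R\to\mathbb R$ that is convex on $[0,\infty)$ and has $\kappa'(0)\ge1$. A \emph{barrier} is an unbounded function on $(-1,1)$ with the same properties. Put $\omega(s)=\kappa(s)/s$. By convexity, $\omega$ is nondecreasing on $(0,\infty)$, $1\le\omega\le\kappa'$, and $\kappa(\vartheta s)\le\vartheta\kappa(s)$ for $s\ge0$ and $0\le\vartheta\le1$.

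Call $\kappa$ \emph{moderate} if $s\kappa'(s)\le m\kappa(s)$ for some $m$ and all $s>0$. The \emph{power law} $\kappa(s)=s+|s|^r\sgn s$, with $r\ge1$, is moderate. A nondecreasing function $F\ge0$ is \emph{negligible} if $F(Cs)/\kappa(s)\to0$ as $s\to\infty$ for every $C>0$. The growth condition is
\begin{equation}\label{G}
\lim_{s\to\infty}\frac{\kappa'(s)}{\omega(\vartheta\kappa(s))}=0\qquad\text{for every }\vartheta>0. \tag{G}
\end{equation}
An error of size $s$ produces a command of size $\kappa(s)$ for the next loop. Condition \eqref{G} says that the next loop, working at that amplitude, is much the faster of the two.

\head{Lemma 1.}
\begin{enumerate}
\item If \eqref{G} holds, then $\omega\to\infty$ and $\Theta(a):=\int_a^\infty ds/\kappa(s)$ is finite for $a>0$.
\item For moderate $\kappa$, condition \eqref{G} is equivalent to
\begin{equation}\label{S}
S(s):=\frac{\omega(\kappa(s))}{\omega(s)}=\frac{s\,\kappa(\kappa(s))}{\kappa(s)^2}\longrightarrow\infty\qquad(s\to\infty).
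\end{equation}
\item Every nondecreasing $F:[0,\infty)\to[0,\infty)$ is negligible for some damping function satisfying \eqref{G}.
\end{enumerate}

\noindent\textbf{Proof:} 1. Since $\kappa'\ge\omega\ge1$, condition \eqref{G} gives $\omega\to\infty$ and $S\to\infty$. Take $s_0$ large and put $s_{j+1}=\kappa(s_j)$. Then $\omega(s_j)\ge2^j$, and
\[
\int_{s_j}^{s_{j+1}}\frac{ds}{\kappa(s)}\le\frac{\ln\omega(s_j)}{\omega(s_j)}\le2^{-j/2}.
\]

2. This follows from $\omega\le\kappa'\le m\omega$ and $\omega(\vartheta s)\ge\min\{1,\vartheta^{m-1}\}\,\omega(s)$.

3. Choose a damping function $H$ with $H(s)\ge F(s^2)$ for $s\ge1$, and put $\kappa=\sinh H$. Then $F$ is negligible. Convexity and $H(2s)\ge2H(s)$ give $\kappa(s)\kappa'(s)\le\kappa(s+1)^2\le\kappa(2s+2)$. For large $s$,
\[
\frac{\kappa(s)\kappa'(s)}{\kappa(\vartheta\kappa(s))}\le\frac{2s+2}{\vartheta\kappa(s)}\longrightarrow0,
\]
which is \eqref{G}. \hfill$\square$

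\subsection{The dynamic surface controller}
Put $z_1=0$ and $e_i=x_i-z_i$. The controller is
\begin{equation}\label{dsc}
\left\{\begin{aligned}
\alpha_i&=-k_i\kappa_i(e_i)+\pi_i, && i=1,\dots,n,\\
\dot z_i&=-l_i\kappa_i(z_i-\alpha_{i-1})+\sigma_i, && i=2,\dots,n,\\
u&=\alpha_n .
\end{aligned}\right.
\end{equation}
The $\kappa_i$ are damping functions, except that $\kappa_1$ may be a barrier. The main case is $\kappa_1=\dots=\kappa_n=\kappa$. The terms $\pi_i$ and $\sigma_i$ collect everything else in the design. Write $\chi_i=\max_{j\le i}\max\{|x_j|,|z_j|\}$.

\head{Assumption 1.} For some $L\ge1$, the coefficients $g_i,k_i,l_i$ take values in $[1/L,L]$, and each $k_i$ is an $L$-Lipschitz function of time.

\head{Assumption 2.} There are nondecreasing functions $F_i$ such that
\[
|f_i|\le F_i(\chi_i),\qquad|\sigma_i|\le F_i(\chi_i),\qquad|\pi_i|\le F_i(\chi_i)+L|\dot z_i|.
\]

The controller need not know $L$, and the faults may vary arbitrarily fast. For a power law with $r>1$, the function $C(1+s)^p$ is negligible whenever $p<r$. Assumption 2 with this function admits the usual feedforward of $\dot z_i$, model cancellation of degree below $r$, and bounded neural or disturbance estimates. It also admits the linear, fractional and $\tanh$ terms of fixed-time designs. None of these terms will be differentiated.

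The closed loop is called \emph{fixed-time bounded} if every maximal solution exists for all $t\ge0$ and, for every $T>0$,
\[
|x(t)|+|z(t)|+|u(t)|\le M(T)\qquad(t\ge T).
\]
The constant $M(T)$ may depend on the data in the assumptions, but not on the initial state or on the particular faults and disturbances.

\section{Main Results}

\subsection{Lyapunov Function Design}
Let $d=\infty$ if $\kappa_1$ is a damping function and $d=1$ if it is a barrier. Fix
\[
c=\frac1{2L^2},\qquad\delta=\frac1{8L^3},\qquad\mu_i=\delta^{2(n+1-i)}\quad(1\le i\le n+1),\qquad\mu=\mu_1 .
\]
For a level $a\in[0,d)$ define
\[
a_1=a,\qquad K_i=\kappa_i(a_i),\qquad K_i^-=\kappa_i(\mu a_i),\qquad a_{i+1}=\delta K_i .
\]
Each $a_i$ is a $C^1$ function of $a$ with $a_i'>0$, and for $i\ge2$ it maps $[0,d)$ onto $[0,\infty)$. Measure each filter state against the leading term of its command:
\[
y_i=z_i+k_{i-1}\kappa_{i-1}(e_{i-1}),\qquad i=2,\dots,n.
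\]
The \emph{box of level $a$} is the set where all $|e_i|\le a_i$ and all $|y_i|\le\mu_ia_i$. Let $W$ be the least level whose box contains the state:
\begin{equation}\label{W}
W=\max\Big\{\max_{i\ge1}a_i^{-1}(|e_i|),\ \max_{i\ge2}a_i^{-1}(|y_i|/\mu_i)\Big\},
\end{equation}
where $a_i^{-1}$ is the inverse function. In particular, $|x_1|\le W<d$. Call a level $a>0$ \emph{admissible} if
\begin{align}
&a_i\le a_{i+1} &&(1\le i<n),\label{C1}\\
&F_1(a)\le\mu K_1,\qquad F_i(a_i/\mu)\le\mu K_i^- &&(2\le i\le n),\label{C2}\\
&\kappa_i'(a_i)K_i\le\mu K_{i+1}^- &&(1\le i<n).\label{C3}
\end{align}

\head{Lemma 2.} Let Assumptions 1 and 2 hold along a solution. In the box of an admissible level, $\chi_n\le a_n/\mu$ and $|u|\le2LK_n$. At almost every time at which $W$ is admissible,
\begin{equation}\label{decay}
\dot W\le-c\,\kappa_1(W).
\end{equation}

\noindent\textbf{Proof:} Suppose that the state is in the box of an admissible level $a$.

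\textbf{Step 1.} For $j\ge2$ we have $|z_j|\le a_j+LK_{j-1}$. Hence $|x_j|,|z_j|\le(2+L/\delta)a_j\le a_j/\mu$. By \eqref{C1}, $\chi_i\le a_i/\mu$, and also $\chi_1\le a$. Thus \eqref{C2} gives $F_i(\chi_i)\le\mu K_i$ for all $i$. We claim that
\begin{equation}\label{small}
|\dot z_i|\le2L\mu_iK_i,\qquad|\pi_i|\le\tfrac12\mu_{i+1}a_{i+1}\qquad(1\le i\le n).
\end{equation}
The first bound is trivial for $i=1$. At any index it implies the second, because
\[
|\pi_i|\le3L^2\mu_iK_i=3L^2\delta\,\mu_{i+1}a_{i+1}.
\]
If the second bound holds at index $i-1$, then $|z_i-\alpha_{i-1}|=|y_i-\pi_{i-1}|\le\frac32\mu_ia_i$. Convexity gives $|\dot z_i|\le\frac32L\mu_iK_i+\mu K_i\le2L\mu_iK_i$. This proves \eqref{small} by induction, and the bound on $u$ follows.

\textbf{Step 2.} The surface errors satisfy $\dot e_i=-g_ik_i\kappa_i(e_i)+\Delta_i$, where
\[
\Delta_i=g_i(e_{i+1}+y_{i+1})+f_i-\dot z_i\quad(i<n),\qquad\Delta_n=g_n\pi_n+f_n-\dot z_n .
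\]
By Step 1, $|\Delta_i|\le(2L\delta+3L\delta^2)K_i\le cK_i$. Hence $|\dot e_i|\le2L^2K_i$ in the box. Since $g_ik_i\ge2c$,
\begin{equation}\label{eface}
\tfrac{d}{dt}|e_i|\le-cK_i\qquad\text{when }|e_i|=a_i .
\end{equation}

\textbf{Step 3.} The filter errors satisfy
\[
\dot y_i=-l_i\kappa_i(y_i-\pi_{i-1})+\sigma_i+\dot k_{i-1}\kappa_{i-1}(e_{i-1})+k_{i-1}\kappa_{i-1}'(e_{i-1})\dot e_{i-1}.
\]
By Step 2 and \eqref{C3}, the last two terms have total size at most $3L^3\kappa_{i-1}'(a_{i-1})K_{i-1}\le3L^3\mu K_i^-$. By \eqref{C2}, $|\sigma_i|\le\mu K_i^-$. If $|y_i|=\mu_ia_i$, then $y_i-\pi_{i-1}$ has the sign of $y_i$ and size at least $\mu_ia_i/2\ge\mu a_i$. Therefore
\begin{equation}\label{yface}
\tfrac{d}{dt}|y_i|\le-(1/L-4L^3\mu)K_i^-\le-cK_i^-\qquad\text{when }|y_i|=\mu_ia_i .
\end{equation}

\textbf{Step 4.} We have $K_1a_1'=K_1$. If $K_1a_i'\le K_i$ and $i<n$, then \eqref{C3} gives
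\[
K_1a_{i+1}'=\delta\kappa_i'(a_i)K_1a_i'\le K_{i+1}^-\le K_{i+1}.
\]
So $K_1a_i'\le K_i^-\le K_i$ for $2\le i\le n$. The terms in \eqref{W} are locally absolutely continuous in time. At almost every time, $\dot W$ equals the derivative of any term that attains the maximum. Take $a=W$, and divide \eqref{eface} by $a_i'$ or \eqref{yface} by $\mu_ia_i'$. In either case $\dot W\le-cK_1$. \hfill$\square$

\medskip
Suppose now that every level in $[a^*,d)$ is admissible and that $\Theta_1(a)=\int_a^d ds/\kappa_1(s)$ is finite. The function $\Theta_1$ is a decreasing bijection from $(0,d)$ to $(0,\infty)$. By \eqref{decay}, $\Theta_1(W)$ increases at rate at least $c$ while $W>a^*$. Hence, for $t>t_0$ in the interval of existence,
\begin{equation}\label{compare}
W(t)\le\max\big\{a^*,\ \Theta_1^{-1}(c(t-t_0))\big\}<d .
\end{equation}
The right side does not involve the state at $t_0$. Together with the first part of Lemma 2, it excludes finite escape and gives fixed-time boundedness.

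\subsection{Stability Analysis}
\noindent\textbf{Theorem 1.} Let $\kappa$ satisfy \eqref{G}, and let Assumptions 1 and 2 hold with $F_i=F$ negligible. There is a constant $A^*$, depending only on $n,L,\kappa,F$, with the following property. For every $\ell\ge1$, the closed loop \eqref{plant}, \eqref{dsc} with $\kappa_1=\dots=\kappa_n=\ell\kappa$ is fixed-time bounded, and every solution satisfies
\begin{equation}\label{law}
|x_1(t)|\le\max\big\{\kappa^{-1}(A^*/\ell),\ \Theta^{-1}(c\ell t)\big\}\qquad(t>0).
\end{equation}

\noindent\textbf{Proof:} Here $K_i=\ell\kappa(a_i)$, and \eqref{C3} reads $\kappa'(a_i)\le\mu^2\delta\,\omega(\mu\delta K_i)$. By Lemma 1, negligibility and \eqref{G}, there is $s^*>0$ such that for $s\ge s^*$,
\[
s\le\delta\kappa(s),\qquad F(s/\mu)\le\mu\kappa(\mu s),\qquad\kappa'(s)\le\mu^2\delta\,\omega(\mu\delta\kappa(s)).
\]
Since $\ell\ge1$ and $\omega$ is nondecreasing, the conditions of index $i$ in \eqref{C1}--\eqref{C3} hold whenever $a_i\ge s^*$. Next choose $A^*$ with
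\[
s^*\le\delta A^*,\qquad F(s^*)\le\mu A^*,\qquad\kappa'(s^*)\le\mu^2\delta\,\omega(\mu\delta A^*).
\]
Suppose that $K_1\ge A^*$. Then $a_2\ge s^*$, so all conditions of index $i\ge2$ hold. Those of index 1 hold by the choice of $s^*$ if $a\ge s^*$, and by the choice of $A^*$ otherwise. Thus every level $a\ge\kappa^{-1}(A^*/\ell)$ is admissible. Apply \eqref{compare} with $\Theta_1=\Theta/\ell$. \hfill$\square$

\medskip
Taking $\ell=1$ shows that no inequality between the gains and the filter constants is needed. For a power law with $r>1$, \eqref{law} gives
\[
|x_1(t)|\le\max\Big\{A^*/\ell,\ \big(e^{(r-1)c\ell t}-1\big)^{-1/(r-1)}\Big\}.
\]
This has the same form as the bound for the single loop $\dot x=-\ell\kappa(x)+f$ with bounded $f$. For fixed $L$ and $F$, one common gain therefore achieves any accuracy by any appointed time, from all initial states.

The choice $\kappa=\sinh$ covers all polynomially bounded drifts at once, and by Lemma 1 any given growth bound is covered by some $\kappa$. Negligibility cannot be weakened to $F=O(\kappa)$, as the case $n=1$, $g_1=k_1=1$, $f_1=2\kappa(x_1)$ shows. When the drift vanishes at the origin, the same argument gives a global counterpart of the semi-global regulation theorem of \cite{swaroop}.

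\head{Corollary 1.} Under the hypotheses of Theorem 1, suppose that $F(s)=O(s)$ as $s\to0$. For all sufficiently large $\ell$, the choice $\kappa_i=\ell^i\kappa$ makes the origin uniformly globally asymptotically stable and locally exponentially stable, and the closed loop is fixed-time bounded.

\smallskip
\noindent\textbf{Proof:} The ratios $s/\kappa(s)$, $F(s/\mu)/\kappa(\mu s)$ and $\kappa'(s)/\omega(\mu\delta\kappa(s))$ are bounded on $(0,\infty)$. If $\mu^2\delta\ell$ exceeds all three bounds, then every $a>0$ is admissible. Hence $\dot W\le-c\ell\kappa(W)\le-c\ell W$. Uniformly in time, $W$ is positive definite and proper in $(x,z)$, and is comparable to $|(x,z)|$ near the origin. The claims follow from this and \eqref{compare}. \hfill$\square$

\subsection{Necessity of the Growth Condition}
A \emph{faulty chain} is a plant \eqref{plant} with $f_i=0$, constant $g_1,\dots,g_{n-1}\in(0,1]$, and $g_n=\lambda(t)$ switching between $1$ and a constant $\lambda_0\in(0,1)$.

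\head{Theorem 2.} Let $n\ge2$, let $\kappa$ be moderate, and let $\kappa_1=\dots=\kappa_n=\kappa$. The following are equivalent.
\begin{enumerate}
\item $s\,\kappa(\kappa(s))/\kappa(s)^2\to\infty$ as $s\to\infty$.
\item Every closed loop satisfying Assumptions 1 and 2 with a negligible $F_i=F$ is fixed-time bounded.
\item Some controller \eqref{dsc} with constant $k_i$, satisfying those assumptions with a negligible $F$, has the following property. On each faulty chain, $\limsup_{t\to\infty}|x(t)|$ has a bound independent of the initial state and of the switching signal.
\end{enumerate}

\noindent\textbf{Proof:} Statement 1 implies 2 by Lemma 1 and Theorem 1. Statement 2 implies 3, for instance with $k_i=l_i=1$, $\pi_i=\dot z_i$ and $\sigma_i=0$.

Suppose that statement 1 fails, so that $S(s)\le\bar S$ along a sequence $s\to\infty$. Fix any controller of the type in statement 3, and let $L$ be its constant. We construct one faulty chain that has persistent oscillations of arbitrarily large amplitude. Below, $C$ depends only on $n,L,m$, and $o(1)$ refers to $s\to\infty$ along the sequence.

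\textbf{Step 1. Scaling.} Define $A_1\le\dots\le A_{n+1}$ by $A_{n-1}=s$ and $A_{i+1}=\kappa(A_i)$. All of them tend to infinity. The rates $\omega_i=A_{i+1}/A_i$ satisfy $\omega_1\le\dots\le\omega_n\le\bar S\omega_{n-1}$. Put
\[
E_i=\frac{e_i}{A_i},\quad Y_i=\frac{y_i}{A_i},\quad Z_i=\frac{\dot z_i}{A_{i+1}},\quad P_i=\frac{\pi_i}{A_{i+1}},\quad v=\frac{x_n}{A_n},\quad U=\frac{u}{A_{n+1}},
\]
and $\mathcal K_i(E)=\kappa(A_iE)/A_{i+1}$. As $\kappa$ is moderate, for $E\ge0$ we have
\[
\min\{E,E^m\}\le\mathcal K_i(E)\le\max\{E,E^m\},\qquad\mathcal K_i'(E)\le m\max\{1,E^{m-1}\}.
\]
Set $R=5L$, $R_{n-1}=R+2$, and $R_i=L(R_{i+1}+3)$ for $i\le n-2$. Let $C_0\ge100L$ be a constant to be fixed in Step 2. Starting from $\bar g_n=1$, define
\[
b_i=\frac{\bar g_i}{12L^3},\qquad\bar g_{i-1}=\frac{(b_i/2)^m}{C_0}\qquad(i=n,\dots,2).
\]
The chain has $g_i=\bar g_i$ for $i<n$. Let $\Omega$ be the region
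\[
|v|\le3,\qquad|E_i|\le R_i\quad(i<n),\qquad|Y_i|\le b_i\quad(2\le i\le n).
\]

\textbf{Step 2. The filters and outer loops stay in $\Omega$.} In $\Omega$ we have $\chi_i\le CA_i$, so $F(\chi_i)=o(A_{i+1})$. Thus $Z_1=0$ and
\[
Z_i=-l_i\mathcal K_i(Y_i-P_{i-1})+o(1)\quad(i\ge2),\qquad|P_i|\le L|Z_i|+o(1).
\]
Since $\bar g_{i-1}\le b_i/4$, induction on $i$ gives, for large $s$,
\[
|Z_i|\le\frac{\bar g_i}{4L^2},\qquad|P_i|\le\frac{\bar g_i}{2L}.
\]
For $i<n$ we have $\dot E_i=\omega_i(\bar g_ix_{i+1}/A_{i+1}-Z_i)$, so $|\dot E_i|\le C\omega_i\bar g_i$. For $i\le n-2$, the quantity
\[
x_{i+1}/A_{i+1}=E_{i+1}+Y_{i+1}-k_i\mathcal K_i(E_i)
\]
is at most $-1$ when $E_i\ge R_i-1$, and at least $1$ when $E_i\le1-R_i$. So $|E_i|$ decreases near $R_i$.

Next, $\dot Y_i=\omega_iZ_i+k_{i-1}\mathcal K_{i-1}'(E_{i-1})\dot E_{i-1}$. When $|Y_i|\ge3b_i/4$, this gives
\[
\tfrac{d}{dt}|Y_i|\le\omega_i\big(-(b_i/2)^m/L+C\bar g_{i-1}+o(1)\big).
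\]
The right side is negative for large $s$ once $C_0\ge2LC$. Hence a solution starting in the interior of $\Omega$ can reach its boundary only at $|v|=3$ or $|E_{n-1}|=R+2$.

\textbf{Step 3. The fault.} Write $E=E_{n-1}$ and use the time variable $\bar g_{n-1}\omega_{n-1}t$. In $\Omega$,
\[
|E'-v|\le\tfrac14,\qquad v'=\lambda\Gamma U,\qquad|U|\le C,\qquad100L\le\Gamma:=\frac{\omega_n}{\bar g_{n-1}\omega_{n-1}}\le\frac{\bar S}{\bar g_{n-1}} .
\]
If $E\ge R$, then $E_n=v-Y_n+k_{n-1}\mathcal K_{n-1}(E)\ge1$. Therefore $U\le-1/(2L)$ and $\Gamma U\le-50$. The symmetric statement holds for $E\le-R$.

Start with $E=R+1$, $v=2$, all $Y_i=0$, and $E_i=0$ for $i\le n-2$. From a state with $E=R+1$ and $|v-2|\le\frac12$, apply $\lambda=1$ until $v=-2$. This takes time less than $\frac1{10}$, during which $E$ moves by less than $\frac12$.

Then apply $\lambda=\lambda_0$ until $E=-R-1$. While $|v+2|\le\frac12$ we have $E'\le-1$, so this phase lasts at most $2R+3$. Choose $\lambda_0$ with $\lambda_0C\bar S(2R+3)/\bar g_{n-1}<\frac12$. Then $|v+2|<\frac12$ throughout the phase. The two phases can now be repeated with opposite signs, and so on indefinitely.

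The solution stays in $\Omega$. The durations of the second phases are bounded below, so it exists for all $t\ge0$. It satisfies $\limsup_{t\to\infty}|x_n|\ge2A_n\ge2s$. The constants $\bar g_i$ and $\lambda_0$ do not depend on $s$, so statement 3 fails. \hfill$\square$

\medskip
For a power law, $S(s)$ is of order $s^{(r-1)^2}$, so the condition is $r>1$. To locate the threshold more finely, take $\kappa(s)=s\exp((\ln s)^\nu)$ for large $s$, with $0<\nu<1$. Then $\ln S(s)\sim\nu(\ln s)^{2\nu-1}$, and the condition holds exactly when $\nu>1/2$. On the other hand, $\Theta$ is finite for every $\nu>0$. For $\nu\le1/2$, each loop and each filter is thus fixed-time bounded in isolation, while their interconnection on a faulty chain can have no ultimate bound.

\subsection{Prescribed Performance}
Let $\psi\ge0$ be bounded and Lipschitz, with $\inf_{t\ge t_0}\psi(t)>0$ for every $t_0>0$. The performance requirement is $|\xi|<1$, where $\xi=\psi x_1$. If $\psi(0)=0$, it places no restriction on the initial error. Given a barrier $B$, replace the first virtual control by
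\begin{equation}\label{barrier}
\alpha_1=-k_1B(\xi)+\pi_1,\qquad|\pi_1|\le F(|x_1|)+F_B(|\xi|),
\end{equation}
where $F_B$ is nondecreasing on $[0,1)$ and $F_B(\xi)=o(B(\xi))$ as $\xi\to1$. All other loops and all filters use $\kappa$.

\head{Theorem 3.}
\begin{enumerate}
\item Let $\kappa$ satisfy \eqref{G}, and suppose that
\begin{equation}\label{GB}
\lim_{\xi\to1}\frac{B'(\xi)}{\omega(\vartheta B(\xi))}=0\qquad\text{for every }\vartheta>0 .
\end{equation}
Let Assumptions 1 and 2, with $F_i=F$ negligible and $\pi_1$ as in \eqref{barrier}, hold on each interval $[t_0,\infty)$ with $t_0>0$. The data $L,F,F_B$ may depend on $t_0$. Then every solution with $|\xi(0)|<1$ keeps $|\xi|<1$ for all $t\ge0$, and the closed loop is fixed-time bounded. For a power law with $r>2$, a barrier satisfying \eqref{GB} exists.
\item Let $\kappa$ be a power law with $1\le r\le2$. Consider $\dot x_1=x_2$, $\dot x_2=\lambda(t)u$, with $\psi=1$, $\pi_1=\sigma_2=0$ and $\pi_2=q\dot z_2$. Take any barrier and any positive constants $k_1,k_2,l_2,q$. Then there are $\lambda_0\in(0,1)$, a measurable $\lambda(t)\in\{\lambda_0,1\}$ and an initial state with $x_1(0)=0$ such that, in finite time, either $|x_1|$ reaches $1$ or $x_2$ becomes unbounded.
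\end{enumerate}

\noindent\textbf{Proof:} 1. Take $t_0>0$ in the interval of existence. For $t\ge t_0$ we have $|x_1|\le\bar x:=1/\inf_{t\ge t_0}\psi$, and
\[
\dot\xi=\psi g_1x_2+(\psi f_1+\dot\psi x_1),
\]
where the bracket is bounded. Use $\xi$ as the first coordinate. The closed loop then has the form \eqref{plant}, \eqref{dsc} with $\kappa_1=B$, a larger $L$, $F_1=C+F_B$ for a constant $C$, and $F_i(s)=F(\max\{\bar x,s\})$ for $i\ge2$.

As $a\to1$, all $a_i$ with $i\ge2$ tend to infinity. So \eqref{C1} and \eqref{C2} hold for $a$ near $1$. Condition \eqref{C3} holds there too, by \eqref{GB} for $i=1$ and by \eqref{G} for $i\ge2$. Now \eqref{compare} gives global existence with $|\xi|<1$, and the choice $t_0=T/2$ gives $M(T)$. For a power law with $r>2$, the barrier $B(\xi)=\xi/(1-\xi^2)^\varsigma$ satisfies \eqref{GB} whenever $\varsigma(r-2)>1$.

2. Absorb $k_1$ into $B$ and write $x=x_1$, $v=x_2$, $w=-z_2$. Then
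\[
\dot x=v,\qquad\dot v=-\lambda U,\qquad\dot w=l_2\kappa(B(x)-w),\qquad U=k_2\kappa(v+w)+q\dot w .
\]
Here $C$ and $C_1$ will depend only on $k_2,l_2,q$. We use $\kappa(2s)\le4\kappa(s)$ for $s\ge0$, and $\kappa(s)\le2s^2$ for $s\ge1$. Put $\vartheta=\min\{1/4,\,ql_2/(8k_2)\}$. If $|v|,|w|\le\vartheta B(x)$, then $l_2\kappa(B/2)\le\dot w\le l_2\kappa(2B)$ and $k_2|\kappa(v+w)|\le4\vartheta k_2\kappa(B/2)\le q\dot w/2$. In that case
\begin{equation}\label{deep}
\kappa(B)/C\le U\le C\kappa(B),\qquad0\le\dot w\le CU .
\end{equation}

We choose, in this order, $\eta$ small, $M_0\ge1$ large, $\lambda_0$ small, and a large lower bound for a speed $\bar v$. Say that a state has \emph{speed $\bar v$} if, up to the symmetry $(x,v,w)\mapsto-(x,v,w)$,
\[
v=\bar v,\qquad|w|\le\eta\bar v/\lambda_0,\qquad|B(x)|\le\eta\bar v/\lambda_0 .
\]
Start from such a state, and put $N=M_0\bar v/\lambda_0$.

\textbf{Step 1. Crossing the funnel.} Apply $\lambda=\lambda_0$ until $B(x)=N$. We estimate as long as $|v-\bar v|\le\bar v/2$. The crossing takes time at most $4/\bar v$. Also $|w|\le N$, because $w$ moves toward $B(x)$.

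The width of the two layers where $|B|\ge\bar v$ tends to zero as $\bar v\to\infty$. In these layers $|U|,|\dot w|\le CN^2$, so they contribute $o(\bar v)$ to $\int|U|\,dt$ and to $\int|\dot w|\,dt$.

Between the layers, $|U|\le C\bar v^2$ if $|w|\le2\bar v$. If $|w|>2\bar v$ there, then $|w|$ decreases and $|U|\le C|\dot w|$. Altogether,
\[
|v-\bar v|\le\lambda_0\int|U|\,dt\le C(\lambda_0+\eta)\bar v+o(\bar v)<\bar v/2 .
\]
So the crossing is completed. At its end, $|w|\le\max\{\eta\bar v/\lambda_0,2\bar v\}+o(\bar v)\le\bar v/\lambda_0$.

\textbf{Step 2. The rebound.} Keep $\lambda=\lambda_0$ until $v=0$, and then apply $\lambda=1$ until $B(x)$ returns to $N$. If $x$ reaches $1$ first, the claim is proved. We estimate as long as $|v|,|w|\le\vartheta N$, so that \eqref{deep} holds.

Let $I=\int\kappa(B(x))\,dx$, taken from the entry point to the turning point. By \eqref{deep}, the square of the entry speed is comparable to $\lambda_0I$, and the square of the exit speed $\bar v^+$ is comparable to $I$. Hence
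\[
\bar v^+\ge\frac{\bar v}{C\sqrt{\lambda_0}},\qquad|v|\le\frac{C\bar v}{\sqrt{\lambda_0}}\quad\text{throughout}.
\]
Moreover $\int U\,dt\le C\bar v/\lambda_0$, so \eqref{deep} gives $|v|,|w|\le C_1\bar v/\lambda_0$. The choice $M_0>C_1/\vartheta$ keeps $|v|,|w|<\vartheta N$, which justifies these estimates. Finally, take $\lambda_0$ so small that $\bar v^+\ge\max\{2,M_0/\eta\}\,\bar v$. Then $N\le\eta\bar v^+/\lambda_0$, and the exit state has speed $\bar v^+\ge2\bar v$.

\textbf{Step 3. The total time.} Each leg of the rebound covers a distance below $1$, has $v=0$ at one end, and has $|\dot v|\ge\lambda_0N/C\ge\bar v/C$. A whole cycle therefore lasts at most $C/\sqrt{\bar v}$. Start from $(x,v,w)=(0,\bar v,0)$ and repeat the cycle. The speeds at least double, so they tend to infinity while the durations have a finite sum. \hfill$\square$

\medskip
Part 2 includes linear filters with a linear inner loop. In the case of escape, its switching times accumulate. Stopping after finitely many cycles gives arbitrarily large peaks from one initial state.

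\section{Application to the FAHV}
The longitudinal model used in the design of \cite{zh} can be written as
\begin{equation}\label{fahv}
\begin{gathered}
\dot V=g_V\lambda_\Phi\Phi_d+f_V,\qquad\dot h=g_h\gamma,\qquad\dot\gamma=g_\gamma\theta+f_\gamma,\\
\dot\theta=Q+f_\theta,\qquad\dot Q=g_Q\lambda_\delta\delta_{ed}+f_Q .
\end{gathered}
\end{equation}
The velocity $V$, altitude $h$, pitch angle $\theta$ and pitch rate $Q$ are measured. The flight path angle $\gamma$ is not. The inputs are $\Phi_d$ and $\delta_{ed}$, with effectiveness factors $\lambda_\Phi(t)$ and $\lambda_\delta(t)$. The terms $f$ include the actuator biases and the lumped disturbances. As in \cite{zh}, the flexible modes act only through bounded lumped disturbances. Let $r\ge3$ be an odd integer.

\head{Assumption 3.} The following hold on the whole state space.
\begin{itemize}
\item After normalizing signs, all $g$ and $\lambda$ in \eqref{fahv} lie in $[1/L,L]$, and $g_h$ is a known Lipschitz function of $V$.
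\item $|f_V|,|f_\theta|\le L$, $|f_\gamma|\le L(1+|\gamma|)$, and $|f_Q|\le L(1+|\gamma|+|\theta|+|Q|)^p$ for some $p<r$.
\item The commands $V_d$ and $h_d$, and the derivative $\dot h_d$, are Lipschitz.
\end{itemize}

For each of the errors $e=V-V_d$ and $e=h-h_d$, choose a Lipschitz performance function $\rho$ lying between positive constants. Choose also a nondecreasing Lipschitz $\varphi$ with $\varphi(0)=\beta\ge0$, $\varphi(t)>0$ for $t>0$, and $\varphi(t)=1$ for $t\ge T_p$. Put
\[
\xi=\frac{\varphi e}{\rho},\qquad\varepsilon=\ln\frac{1+\xi}{1-\xi},\qquad B(\xi)=\frac{\varepsilon}{1-\xi^2}.
\]
The velocity input $\Phi_d$ and the first altitude virtual control $\alpha_1$ of \cite{zh} both have the form
\begin{equation}\label{outer}
-\frac1{\hat g}\Big[\frac{c_1\varphi+c_2e^2}{\rho}B(\xi)+c_3\varepsilon+\rho(1-\xi^2)\Big(c_4\varepsilon^r+c_5\tanh\frac{\varepsilon}{c_6}\Big)-\frac{\dot\rho}{\rho}e+\hat f\Big].
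\end{equation}
With $(\hat x_2,\hat x_3,\hat x_4)=(\hat\gamma,\theta,Q)$, the inner loops have the form
\begin{equation}\label{inner}
\dot z_i=-\tilde\Psi_i(z_i-\alpha_{i-1}),\qquad\alpha_i=\frac{\dot z_i-\hat f_i-\Psi_i(\hat x_i-z_i)}{\hat g_i}\quad(i=2,3,4),\qquad\delta_{ed}=\alpha_4 .
\end{equation}
Each $\Psi_i$ and $\tilde\Psi_i$ is a positive combination of $s$, $s^r$ and $\tanh(s/c_7)$, and all design constants are positive. Here the nominal coefficients $\hat g$ are taken to be Lipschitz functions of time with values in $[1/L,L]$. The compensation terms $\hat f$ must be bounded in \eqref{outer}. In \eqref{inner} they must obey the bounds of Assumption 3, with $\hat\gamma$ in place of $\gamma$. Neural estimates are allowed if they are clipped to a bounded range. No accuracy is required of $\hat g$ or $\hat f$.

The sigmoid differentiator of \cite{zh} has bounded acceleration, so its own state cannot be fixed-time bounded. With $x_1=h-h_d$ and $G=\sqrt{1+\theta^2}$, replace it by the one-state observer
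\begin{equation}\label{obs}
w=\zeta+Gx_1,\qquad\dot\zeta=-G(w+w^3)-\frac{\theta Qx_1}{G},\qquad\hat\gamma=\frac{w+w^3+\dot h_d}{g_h}.
\end{equation}

\head{Theorem 4.} Under Assumption 3, consider \eqref{fahv}--\eqref{obs} with any positive design constants. Let $\beta|e(0)|<\rho(0)$ in both channels, which allows every initial state if $\beta=0$. Then:
\begin{enumerate}
\item The solution exists for all $t\ge0$, and both errors satisfy $\varphi|e|<\rho$. In particular, $|e(t)|<\rho(t)$ for $t\ge T_p$.
\item For every $T>0$, both errors, the states $\gamma,\theta,Q,z_2,z_3,z_4,\zeta$ and both inputs are bounded on $[T,\infty)$. The bound is independent of the initial state and of the particular fault signals.
\end{enumerate}

\noindent\textbf{Proof:} Let $[0,t_1)$ be the maximal interval of existence. Call a signal \emph{uniformly bounded} if, for each $t_0\in(0,t_1)$, it is bounded on $[t_0,t_1)$ by a constant that depends on $t_0$ but not on the solution. The constants $C$ below are of this kind. Both errors are uniformly bounded, because $|\xi|<1$ on the domain of the closed loop.

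\textbf{Step 1. The outer laws.} The function $B$ is a barrier, since its Taylor coefficients are nonnegative and $B'(0)=2$. Moreover,
\begin{equation}\label{log}
\frac{B'(\xi)}{B(\xi)^2}=\frac{2+2\xi\varepsilon}{\varepsilon^2}\longrightarrow0\qquad(\xi\to1).
\end{equation}
So \eqref{GB} holds for the power law $\kappa(s)=s+s^r$. With $\psi=\varphi/\rho$ we have $e^2B=(B-\varepsilon)/\psi^2$. Hence on each $[t_0,\infty)$ the law \eqref{outer} has the form \eqref{barrier}, with
\[
k_1=\frac{c_1\varphi+c_2/\psi^2}{\rho\hat g},\qquad|\pi_1|\le C(1+|\varepsilon|).
\]
The estimates in the proof of Theorem 3 use only bounds along the solution. Applied with $n=1$, they show that $\Phi_d$ and $\dot V$ are uniformly bounded and that the velocity variable $\xi$ stays away from $\pm1$.

\textbf{Step 2. The observer.} Put $v=\dot x_1=g_h\gamma-\dot h_d$. By Step 1 and Assumption 3, $|\dot v|\le C(1+|\theta|+|v|)$. Define $\bar w$ by $\bar w+\bar w^3=v$, and put $\tilde w=w-\bar w$. Then $w+w^3-v=J\tilde w$, where
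\[
J=1+\tilde w^2+3\tilde w\bar w+3\bar w^2\ge1+\max\{\tfrac14\tilde w^2,\tfrac34\bar w^2\}.
\]
Differentiating \eqref{obs} gives
\[
\dot{\tilde w}=-GJ\tilde w+\frac{\theta f_\theta x_1}{G}-\frac{\dot v}{1+3\bar w^2}.
\]
The last two terms have total size at most $C(1+|\theta|+|\bar w|)\le C_2GJ$. Thus $\frac{d}{dt}|\tilde w|\le-|\tilde w|^3/8$ when $|\tilde w|\ge2C_2$, and
\[
|\tilde w(t)|\le\max\{2C_2,\ 2/\sqrt{t-t_0}\}.
\]
As $t_0$ is arbitrary, $\tilde w$ is uniformly bounded. It follows that
\begin{equation}\label{err}
|\hat\gamma-\gamma|\le C(1+\bar w^2)\le C(1+|\gamma|^{2/3}).
\end{equation}

\textbf{Step 3. The altitude loops.} Take $(x_2,x_3,x_4)=(\gamma,\theta,Q)$. Each ratio $\tilde\Psi_i/\kappa$ lies between positive constants, so the filters have the form \eqref{dsc} with $\sigma_i=0$. Each $\Psi_i(s)$ is a positive multiple of $\kappa(s)$ plus $O(|s|)$. By \eqref{err},
\[
|\Psi_2(\hat\gamma-z_2)-\Psi_2(\gamma-z_2)|\le C(1+\chi_2)^{r-1/3}.
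\]
Assumption 2 therefore holds with the negligible function $F(s)=C(1+s)^{\max\{p,\,r-1/3\}}$. The estimates of Theorem 3 with $n=4$ show that $x$, $z$ and $\delta_{ed}$ are uniformly bounded and that the altitude variable $\xi$ stays away from $\pm1$. Then $\zeta=w-Gx_1$ is uniformly bounded as well. Hence $t_1=\infty$, and both statements follow. \hfill$\square$

\medskip
The simulations in \cite{zh} use $r=3$. By \eqref{log}, this choice meets the sufficient condition \eqref{GB} by only a logarithmic factor. Theorem 4 concerns the idealized model of Assumption 3, with exact measurements and no actuator saturation. No simulations are reported here.

\section{Conclusion}
For DSC with a common moderate damping function that dominates the drift, one growth condition decides whether fixed-time bounds hold for all initial states and all unknown ranges of the control coefficients. When it holds, every positive choice of gains works at every order. When it fails, every constant-gain design of order at least two is defeated by an integrator chain with an intermittent actuator fault. For power laws, a prescribed performance barrier moves the critical exponent from one to two.

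Three questions remain: necessity for damping functions that are not moderate, necessity of the barrier threshold at each order above two, and flexible modes whose effect is not bounded in advance. The positive results need inputs that grow with the initial state, as any bound after a fixed time must, so they do not replace a feasibility analysis under input limits.

\end{document}
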